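\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{astar}{Assumption 2*}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\unit}{\mathbf e}

\begin{document}
\title{A Short Proof of a Corrected Limit Theorem for\\ Heterogeneous Endogenous Effects in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Theorem 1 of Peng (2019) states that a de-biased two-stage LASSO estimator (2SLSS) of sparse, individual-specific peer effects is asymptotically linear and normal. A network with two hubs shows that this is false without further conditions. I give a short proof of a corrected statement, with the same sparsity rate and the standard compatibility condition. The proof rests on one identity: feedback in the model involves only the errors of the influential individuals. If the spatial multiplier is bounded in operator norm, the remainder of the de-biased 2SLSS, scaled by the nodewise residual variance, is uniformly negligible. Normality then follows under an added regularity condition on the outcomes and the nodewise regressions. If only the eigenvalues of the multiplier are bounded, the 2SLSS can be inconsistent. A single de-biased LASSO without instruments is still asymptotically normal, provided the outcomes concerned are nonzero and the network satisfies a nodewise condition. Dense Erd\H{o}s--R\'enyi graphs with a non-degenerate covariate satisfy that condition.

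\medskip
\noindent{\bf key words:} network, endogenous effects, spatial autoregression, LASSO, de-biased inference
\end{abstract}

\section{Introduction}

Some members of a network move their neighbors' behavior much more than others do. Peng (2019) models this by giving every individual her own coefficient in a spatial autoregression (SAR), with most coefficients equal to zero. The main result of that paper, Theorem 1, concerns a de-biased two-stage LASSO estimator. It asserts that the estimation error is a linear term in the disturbances plus a uniformly negligible remainder, and that contrasts of finitely many coefficients are asymptotically normal.

That statement cannot be proved at its printed strength, because it is false. Proposition~\ref{counter} gives a network satisfying its hypotheses on which no estimator has the asserted expansion. I therefore prove two corrected versions. They correspond to the two ways of reading Peng's ``minimum eigenvalue'' condition, which is imposed on a non-symmetric matrix.

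\emph{Theorem~\ref{main}} reads the condition as a bound on the smallest singular value. It keeps Peng's estimator (with the repairs to the formulas listed in Section 4.1), sparsity rate, range of tuning parameters and variance. It bounds the remainder, scaled by the nodewise residual variance, with no further assumption. It gives normality under an added condition, Assumption~\ref{node}. I show that some such condition is needed. I do not show that mine is the weakest, and part of it is a high-level condition.

\emph{Theorem~\ref{network}} allows the literal reading, under which the effects need not vanish. There the 2SLSS can be inconsistent, so I replace it by a single LASSO and run the nodewise regressions on the network itself. Normality then needs only nonzero outcomes and a condition on the observed network and covariate.

The route described by Peng expands the outcome in a series, shows that the reduced form is sparse, derives a first-stage rate under spatially correlated errors, and carries that rate into a second stage with estimated regressors. None of these steps is used here. The regressors of both stages are multiples of the columns of the adjacency matrix, so one union bound over independent errors controls both. Under the singular value condition the total influence is small, so comparing each stage with the zero vector gives the required rate. Finally, conditioning on the errors of a few individuals removes the endogeneity. Peng's proofs are in a separate appendix that was not available to me, and this comparison is with the account in the main text. I know of no later proof.

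\subsection{Literature Review}

\textbf{SARs}:\\
Peng's instruments adapt those of Kelejian and Prucha (1998). Lee (2002) shows that least squares can be consistent in a homogeneous SAR when each unit has many neighbors. Theorem~\ref{network} is a result of the same kind for sparse heterogeneous effects.

\medskip\noindent\textbf{LASSO}:\\
The basic inequality and the cone argument are standard (Bickel et al., 2009; B\"uhlmann and van de Geer, 2011). Nodewise regression is due to Meinshausen and B\"uhlmann (2006). De-biasing, with the H\"older bound on its remainder, is due to Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014). The scaling of the remainder that I use already appears in Theorem 2.1 of van de Geer et al.\ (2014). Zhu (2018) and Gold et al.\ (2020) analyze general two-stage LASSO procedures by propagating the first-stage error. I prove the LASSO bounds that I need.

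\medskip\noindent\textbf{Networks}:\\
The model and the 2SLSS are Peng's. Zhu et al.\ (2019) study sparse node-specific effects by screening and quasi-likelihood. As I recall it, Ma et al.\ (2025) estimate a similar model by conditioning on the responses of the influential nodes, an idea close to the conditioning in Lemma~\ref{clt}.

\medskip
Section 2 sets out the model and Section 3 the assumptions. Section 4 defines the estimators and states the theorems. Section 5 gives examples, and Section 6 concludes. All proofs are in the appendix.

\section{Models}

Let $M$ be a non-random $n\times n$ adjacency matrix with entries in $\{0,1\}$ and zero diagonal, and write $M\circ w=M\diag(w)$. The outcomes $D=(d_1,\dots,d_n)'$ satisfy
\begin{equation}\label{model}
D=(M\circ D)\eta_0+X\beta_0+\epsilon=M\theta_0+X\beta_0+\epsilon,\qquad \theta_0=\diag(D)\eta_0 .
\end{equation}
As in Peng (2019), $X$ has a single column. Let $S$ be the support of $\eta_0$, and put
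\[
s=\max(|S|,1),\quad \delta_n=\sqrt{(\log n)/n},\quad W=I-XX'/X'X,\quad G=M\circ\eta_0,\quad R=(I-G)^{-1}.
\]
I write $\|v\|_n^2=v'v/n$, $\unit_k$ for a unit vector, and $v_S$ for $v$ with its entries outside $S$ set to zero.

It is convenient to give the covariate the index $0$. Let $A=[X,M]$ have columns $A_0,\dots,A_n$, and put $d_0=1$, $Z_k=d_kA_k$ and $\xi=(\beta_0,\eta_0')'$. Then $Z=M\circ D$ has columns $Z_1,\dots,Z_n$, and $D=\sum_{k=0}^n Z_k\xi_k+\epsilon$.

For $k\notin S$ we have $G\unit_k=0$, hence $R\unit_k=\unit_k$. Consequently, for every vector $y$,
\begin{equation}\label{key}
Gy=(R-I)z=(R-I)z_S,\qquad\text{where } z=(I-G)y .
\end{equation}
Taking $y=D$ gives $M\theta_0=(R-I)(X\beta_0+\epsilon)_S$. In particular, \emph{$d_j$ is a function of $\epsilon_j$ and $\epsilon_S$ alone.}

\section{Assumptions}

The coefficient $\beta_0$ and the law of the errors are fixed. Everything else may vary with $n$.

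\begin{assumption}[Sparsity]\label{sparse}
$s=o(\sqrt n/\log n)$.
\end{assumption}

\begin{assumption}[SAR restrictions]\label{sar}
\leavevmode
\begin{itemize}
\item[-] $\|\eta_0\|_\infty\le\eta_{\max}<1$.
\item[-] The $\epsilon_i$ are i.i.d.\ with mean $0$ and variance $\sigma^2>0$, and $Ee^{t\epsilon_i}\le e^{\nu^2t^2/2}$ for all $t$.
\item[-] $X$ is non-random, $\|X\|_\infty\le K$ for a constant $K\ge1$, and $X'X/n$ has a positive limit.
\item[-] The eigenvalues of $I-G$ are bounded away from zero.
\end{itemize}
\end{assumption}

\begin{astar}[Bounded multiplier]
Assumption~\ref{sar} holds, and the smallest singular value of $I-G$ is bounded away from zero.
\end{astar}

\begin{assumption}[Compatibility]\label{compat}
There is a constant $\phi>0$ such that $\phi^2\|h_S\|_1^2\le s\|WMh\|_n^2$ whenever $\|h_{S^c}\|_1\le3\|h_S\|_1$.
\end{assumption}

Assumptions~\ref{sparse} and~\ref{sar} are Peng's. Assumption~\ref{compat} is Peng's Assumption 4-1 in the form given by its cited source, van de Geer et al.\ (2014). The printed display omits the factor $1/n$ and shows only the columns in $S$.

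Assumption 2* may well be what was intended. Peng likens the eigenvalue condition to uniform boundedness of $R$. Moreover, the tuning parameters contain the factor $\sigma^2\Lambda_{\min}^{-2}$, which bounds the covariance of $R\epsilon$ when $\Lambda_{\min}$ is the smallest singular value. This reading has a strong consequence.

\begin{proposition}[Total Influence]\label{small}
Under Assumptions~\ref{sparse}, 2* and~\ref{compat},
\[
\|M\theta_0\|_2^2=O_p(s),\qquad \|\theta_0\|_1=O_p(s/\sqrt n),\qquad \|\eta_0\|_1=O(s/\sqrt n).
\]
\end{proposition}

These assumptions therefore exclude effects of constant size, such as those in Peng's simulations. This is why I treat both readings.

\section{Estimators and Asymptotics}

For a possibly random vector $w$, let $\mathrm L(w,\lambda)$ denote any minimizer $(\beta,\eta)$ of
\[
\|D-X\beta-(M\circ w)\eta\|_n^2+\lambda\|\eta\|_1 .
\]

\noindent{\bf Two-Stage LASSO Estimator:}
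\begin{itemize}
\item[-] First stage: $(\tilde\beta,\tilde\eta)=\mathrm L(X,\lambda_1)$, with fit $\hat D=X\tilde\beta+(M\circ X)\tilde\eta$.
\item[-] Second stage: $\hat\xi=(\hat\beta,\hat\eta)=\mathrm L(\hat D,\lambda)$.
\end{itemize}

The \emph{nodewise regression} of column $j$ of a matrix $B$ minimizes $\|B_j-B_{-j}\gamma\|_2^2+2\mu\|\gamma\|_1$. Throughout, $0<\mu=O(\delta_n)$. Let $\rho_j$ be the residual and $\tau_j^2=\rho_j'B_j$. The first-order conditions give
\begin{equation}\label{kkt}
|\rho_j'B_k|\le\mu\quad(k\ne j),\qquad\text{with equality if }\gamma_k\neq0 .
\end{equation}
They also give $\tau_j^2=\|\rho_j\|_2^2+\mu\|\gamma\|_1$, which is positive unless $B_j=0$.

\subsection{De-biased 2SLSS Estimator}

Put $\hat Z=M\circ\hat D$ and $T=\hat Z'WZ/n$. For $j\ge1$, take $\rho_j,\tau_j$ from $B=T$ and define the score $u_j=W\hat Z\rho_j/\tau_j^2$. For $j=0$, take them from $B=[X,Z]/\sqrt n$ and define $u_0=\sqrt n\rho_0/\tau_0^2$. The de-biased estimator is
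\begin{equation}\label{debias}
\hat e_j=\hat\xi_j+u_j'(D-X\hat\beta-Z\hat\eta)/n,\qquad j=0,\dots,n .
\end{equation}
A \emph{contrast} is a non-random vector $\iota\ne0$ with a bounded number of nonzero entries. Define the remainder $\Delta_j$ and the statistic $t(\iota)$ by
\begin{equation}\label{defs}
\sqrt n(\hat e_j-\xi_j)=\frac{u_j'\epsilon}{\sqrt n}-\Delta_j,\qquad
t(\iota)=\frac{\sqrt n\sum_j\iota_j(\hat e_j-\xi_j)}{\sigma\|\sum_j\iota_ju_j\|_n}.
\end{equation}

In Peng's notation, $\rho_j'/\tau_j^2$ is row $j$ of $\hat\Theta T'$, so coordinates $1,\dots,n$ of \eqref{debias} form the vector $\hat\eta+\hat\Theta T'\hat Z'W(D-Z\hat\eta)/n$. When $\iota_0=0$, the squared denominator of $t(\iota)$ is $\sigma^2\iota'\hat\Theta T'\Omega_nT\hat\Theta'\iota$, with $\Omega_n=\hat Z'W\hat Z/n$. Coordinate $0$ is $\hat b$, with leading error $r'\epsilon/r'X$ and variance $\sigma^2r'r/(r'X)^2$, where $r=X-Z\hat\gamma_\beta=\sqrt n\rho_0$. Peng's Theorem 1 thus asserts that $\max_j|\Delta_j|=o_p(1)$ and $t(\iota)\Rightarrow N(0,1)$.

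I have repaired the printed formulas where the de-biasing algebra requires it. The squared losses of the two stages are divided by $n$, to match the tuning rates. The matrix $T$ is the transpose of the printed $\tilde{\mathcal X}_n$, and $\hat\Theta$ approximates the inverse of $T'T$. The two leading terms regain the factors $\hat Z'W$ and $\sqrt n$. The correction in $\hat b$ is the usual one, which produces the stated term $r'\epsilon/r'X$, whereas the printed one vanishes whenever $\hat\eta=0$. The counterexample in Proposition~\ref{counter}(a) does not depend on any of these repairs.

\begin{assumption}[Nodewise restrictions at $j$]\label{node}
\leavevmode
\begin{itemize}
\item[-] $1/d_j$ and $1/\tau_j^2$ are $O_p(1)$.
\item[-] $d_ju_j=g_j+A\kappa_j$, where $g_j$ is non-random, $\|g_j\|_\infty=O(n^{1/4})$ and $\|\kappa_j\|_1=o_p(1/\sqrt{\log n})$.
\end{itemize}
\end{assumption}

This assumption is not among Peng's. Its first part says that regressor $j$ does not degenerate. Its second part limits the dependence of the score on $\epsilon$. It plays the role that $\ell_1$-consistency of a row of $\hat\Theta$ plays in Gold et al.\ (2020). Maxima over $j$ below run over the indices for which $u_j$ is defined.

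\begin{theorem}\label{main}
Let Assumptions~\ref{sparse}, 2* and~\ref{compat} hold, and let $\lambda_1,\lambda\ge8\nu K(|\beta_0|+1)\delta_n$. Then
\[
\|\hat\xi-\xi\|_1=O_p(s/\sqrt n)\qquad\text{and}\qquad\max_j\tau_j^2|\Delta_j|=O_p(s\mu)=o_p(1).
\]
In particular, $\max_j|\Delta_j|=o_p(1)$ if $\max_j\tau_j^{-2}=O_p(1)$. If Assumption~\ref{node} holds on the support of a contrast $\iota$, then $t(\iota)\Rightarrow N(0,1)$.
\end{theorem}

As in Peng's statement, $\lambda_1$ and $\lambda$ are bounded only from below, by a constant times $\delta_n$, and no beta-min condition is used.

\subsection{De-biasing with Network Scores}

The second form of \eqref{model} is a regression on the fixed design $A$, with random coefficient $\alpha=(\beta_0,\theta_0')'$ satisfying $\alpha_j=d_j\xi_j$. This suggests de-biasing an estimate $\hat\alpha$ and then dividing by the observed outcome. Take $\rho_j,\tau_j$ from $B=A/\sqrt n$, so that they are non-random, and set
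\begin{equation}\label{netdebias}
g_j=\frac{\sqrt n\,\rho_j}{\tau_j^2},\qquad u_j=\frac{g_j}{d_j},\qquad \hat e_j=\frac{\hat\alpha_j+g_j'(D-A\hat\alpha)/n}{d_j}.
\end{equation}
Define $\Delta_j$ and $t(\iota)$ by \eqref{defs} as before.

\begin{theorem}\label{network}
Suppose that either
\begin{itemize}
\item[(i)] Assumptions~\ref{sparse}, \ref{sar} and~\ref{compat} hold, and $\hat\alpha=\mathrm L(\one,\lambda)$ with $8\nu\delta_n\le\lambda=O(\delta_n)$; or
\item[(ii)] Assumptions~\ref{sparse}, 2* and~\ref{compat} hold, and $\hat\alpha_j=d_j\hat\xi_j$ with $\hat\xi$ the 2SLSS tuned as in Theorem~\ref{main}.
\end{itemize}
Then the estimator \eqref{netdebias} satisfies
\[
\max_j\tau_j^2|d_j\Delta_j|=O_p(s\log n/\sqrt n)=o_p(1).
\]
If moreover $P(d_j=0)\to0$, $\tau_j^{-2}=O(1)$ and $\|g_j\|_\infty=O(n^{1/4})$ on the support of a contrast $\iota$, then $t(\iota)\Rightarrow N(0,1)$.
\end{theorem}

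Case (i) allows effects of constant size. It also allows $\beta_0=0$, where the instruments are irrelevant. The conditions on $\tau_j$ and $g_j$ involve only $M$ and $X$. The condition on $d_j$ holds whenever the errors have a continuous distribution, because no row of $R$ is zero.

\section{Examples}

\subsection{A Network with Two Hubs}

Let $n=4m+2$, and split $\{3,\dots,n\}$ into groups $V_1,V_2$ of size $2m$. Link individual 1 to everyone in $V_1\cup V_2$ and individual 2 to everyone in $V_2$. Links are undirected, and there are no others. Let $x_1=x_2=1$, and in each group let half of the $x_i$ equal $1$ and half equal $-1$. Take $\beta_0=1$ and $\eta_0=a\unit_1$, with $0<a\le\eta_{\max}$.

\begin{proposition}[Counterexamples]\label{counter}
With errors as in Assumption~\ref{sar}, this model satisfies Assumptions~\ref{sparse}--\ref{compat}. It satisfies Assumption 2* if $a=O(n^{-1/2})$.
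\begin{itemize}
\item[(a)] Let $\epsilon_i=\pm1$ with equal probabilities. Let $\hat e_1$ be any function of $(M,X,D)$, and $\ell$ any function of $(M,X,D,\epsilon)$. Then $\sqrt n(\hat e_1-a)=\ell+o_p(1)$ fails for $a=n^{-1/2}$ or for $a=2n^{-1/2}$.
\end{itemize}
For the estimator \eqref{debias}, with $\lambda_1,\lambda,\mu$ of exact order $\delta_n$, the following also hold.
\begin{itemize}
\item[(b)] Let $a=1/2$ and $\epsilon_i\sim N(0,1)$. Then $\hat\eta_1-a=\epsilon_1/2+o_p(1)$. Although Assumption~\ref{node} holds at $j=2$, both $|\Delta_2|$ and $|t(\unit_2)|$ tend to infinity in probability.
\item[(c)] Let $a=n^{-1/2}$ and let $\epsilon_i$ be uniform on $[-1/2,1/2]$. Then $t(\unit_3)$ is not asymptotically standard normal.
\end{itemize}
\end{proposition}

Parts (a) and (c) refute the unrestricted expansion and the unrestricted normality claim, under either reading of the eigenvalue condition. Part (b) shows that Assumption 2* cannot be weakened to Assumption~\ref{sar} in Theorem~\ref{main}. All of a leader's neighbors respond to the same realized $d_1$, so the error made in replacing $d_1$ by $\hat d_1$ never averages out. The divergence in (b) is only of order $\sqrt{\log n}$, which makes it easy to miss in simulations.

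\subsection{Erd\H{o}s--R\'enyi Networks}

\begin{proposition}\label{er}
Let $M$ be an Erd\H{o}s--R\'enyi graph with fixed link probability $p\in(0,1)$. Let $s$ and $X$ be as in Assumptions~\ref{sparse} and~\ref{sar}, with the sample variance of $X$ bounded away from zero. Let $\mu=C\delta_n$ with $C$ large enough. Outside an event of probability $O(n^{-2})$, Assumption~\ref{compat} holds for every $S$ of size $s$, and the quantities $\max_j\tau_j^{-2}$ and $\max_j\|g_j\|_\infty$ in \eqref{netdebias} are bounded by a constant.
\end{proposition}

\section{Conclusions}

Peng's limit theorem needs additional conditions. Once they are supplied, it follows from the identity \eqref{key}, the basic inequality of the LASSO, and conditioning on the leaders' errors. The de-biased 2SLSS is asymptotically normal under a bounded multiplier and Assumption~\ref{node}, but it can fail when the effects have constant size. A single LASSO covers that case under the conditions of Theorem~\ref{network}. I do not know whether, for Peng's own scores, the second part of Assumption~\ref{node} can be replaced by a simple condition on the network.

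\appendix
\section{Proofs of the Theorems}

For non-random $v$, Chernoff's bound gives $P(|v'\epsilon|>2\nu\|v\|_2\sqrt{\log n})\le2n^{-2}$. The columns of $WM$ have length at most $\sqrt n$. By union bounds, $\|A'\epsilon\|_\infty=O_p(n\delta_n)$, $\|\epsilon\|_\infty=O_p(\sqrt{\log n})$, and the event
\[
\mathcal E=\{\|M'W\epsilon\|_\infty\le2\nu n\delta_n\}
\]
has probability at least $1-2/n$.

\begin{lemma}[Basic inequality]\label{basic}
Let $(\beta^*,\eta^*)=\mathrm L(w,\lambda)$ and $Q(\eta)=\|WM(\diag(w)\eta-\theta_0)\|_n^2$. Then
\begin{equation}\label{beta}
|\beta^*-\beta_0|\le O_p(n^{-1/2})+O(1)\,\|\diag(w)\eta^*-\theta_0\|_1 .
\end{equation}
On the event $\mathcal E\cap\{\lambda\ge8\nu\|w\|_\infty\delta_n\}$, every $\eta$ satisfies
\begin{equation}\label{bi}
Q(\eta^*)+\lambda\|\eta^*\|_1\le Q(\eta)+\lambda\|\eta\|_1+\tfrac\lambda2\|\eta^*-\eta\|_1 .
\end{equation}
\end{lemma}

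\begin{proof}
Minimizing over $\beta$ gives $\beta^*-\beta_0=X'\{\epsilon-M(\diag(w)\eta^*-\theta_0)\}/X'X$, which implies \eqref{beta}. Up to a term free of $\eta$, the remaining objective is $Q(\eta)-2\epsilon'WM\diag(w)\eta/n+\lambda\|\eta\|_1$. On the stated event, the coefficients of its middle term are at most $\lambda/2$ in absolute value. Comparing its values at $\eta^*$ and $\eta$ gives \eqref{bi}.
\end{proof}

\begin{lemma}[Conditioning on the leaders]\label{clt}
Let Assumptions~\ref{sparse} and~\ref{sar} hold, and let $J$ be the support of a contrast $\iota$. Suppose that for $j,k\in J$ the second part of Assumption~\ref{node} holds, and
\[
P(d_j=0)\to0,\qquad d_j\Delta_j=o_p(1),\qquad d_ju_j'A_k/n=1\{j=k\}+o_p(1).
\]
Then $t(\iota)\Rightarrow N(0,1)$.
\end{lemma}

\begin{proof}
For $j\in J$ put $c_j=(\iota_j/d_j)/\max_{k\in J}|\iota_k/d_k|$, and let $\hat v=\sum_{j\in J}c_jd_ju_j$. By \eqref{defs},
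\[
t(\iota)=\frac{\hat v'\epsilon/\sqrt n+o_p(1)}{\sigma\|\hat v\|_n}.
\]
Choosing $k$ with $|c_k|=1$ gives $K\|\hat v\|_n\ge|\hat v'A_k|/n\ge1-o_p(1)$, so $1/\|\hat v\|_n=O_p(1)$.

Let $F=(S\cup J)\setminus\{0\}$ and $v=\sum_jc_j(g_j)_{F^c}$. Then $\hat v-v=\sum_jc_j\{(g_j)_F+A\kappa_j\}$. The vector $(g_j)_F$ is non-random and $\|(g_j)_F\|_n^2=O(s/\sqrt n)\to0$, so $(g_j)_F'\epsilon/\sqrt n=o_p(1)$ by Chebyshev's inequality. Also $\|A\kappa_j\|_n\le K\|\kappa_j\|_1$ and $|\epsilon'A\kappa_j|/\sqrt n\le\|\kappa_j\|_1O_p(\sqrt{\log n})$. Hence $\|\hat v-v\|_n$ and $(\hat v-v)'\epsilon/\sqrt n$ are both $o_p(1)$. It suffices to prove $v'\epsilon/(\sigma\|v\|_2)\Rightarrow N(0,1)$.

By \eqref{key}, the $c_j$ are functions of $\epsilon_F$. Given $\epsilon_F$, the vector $v$ is therefore constant, and it vanishes on $F$. The Berry--Esseen theorem states that, for independent centered $Y_i$ with total variance one, $\sup_x|P(\sum_iY_i\le x)-\Phi(x)|$ is at most an absolute constant times $\sum_iE|Y_i|^3$. Apply it conditionally to $Y_i=v_i\epsilon_i/(\sigma\|v\|_2)$, $i\notin F$. The bound is $O(\|v\|_\infty/\|v\|_2)=O_p(n^{-1/4})$, and bounded convergence removes the conditioning.
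\end{proof}

\begin{proof}[Proof of Proposition~\ref{small}]
By Assumption 2*, the operator norm of $R-I$ is at most a constant $L$. Apply \eqref{key} to $y=D$ and to $y=\one$:
\[
\|M\theta_0\|_2\le L\|(X\beta_0+\epsilon)_S\|_2=O_p(\sqrt s),\qquad
\|M\eta_0\|_2\le L\|(\one-M\eta_0)_S\|_2\le L\sqrt s\,(1+\|\eta_0\|_1).
\]
For $h$ supported in $S$, Assumption~\ref{compat} gives $\|h\|_1\le\phi^{-1}\sqrt{s/n}\,\|Mh\|_2$. Thus $\|\theta_0\|_1=O_p(s/\sqrt n)$ and $\|\eta_0\|_1\le L\phi^{-1}(s/\sqrt n)(1+\|\eta_0\|_1)$. Since $s/\sqrt n\to0$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Consider a stage whose weights satisfy $\|w\|_\infty\le K(|\beta_0|+1)$ with probability tending to one. Taking $\eta=0$ in \eqref{bi} gives $\|\eta^*\|_1\le2\|M\theta_0\|_n^2/\lambda$, where $\lambda$ is the penalty of that stage. By Proposition~\ref{small} and \eqref{beta},
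\[
\|\eta^*\|_1+|\beta^*-\beta_0|=O_p(s/\sqrt n)=o_p(1).
\]
This applies to the first stage, where $w=X$. Hence $\|\hat D\|_\infty\le K(|\tilde\beta|+\|\tilde\eta\|_1)=K|\beta_0|+o_p(1)$, and it applies to the second stage too. Since $\|\eta_0\|_1=O(s/\sqrt n)$, we obtain $\|\hat\xi-\xi\|_1=O_p(s/\sqrt n)$.

By \eqref{kkt} and $WX=0$, the scores satisfy $u_j'Z_j/n=1$ and $|u_j'Z_k|/n\le\mu/\tau_j^2$ for $k\ne j$. Substituting the model into \eqref{debias} gives
\begin{equation}\label{rem}
\Delta_j=\frac1{\sqrt n}\sum_{k\ne j}u_j'Z_k(\hat\xi_k-\xi_k),\qquad
\max_j\tau_j^2|\Delta_j|\le\sqrt n\,\mu\|\hat\xi-\xi\|_1=O_p(s\mu).
\end{equation}
Finally, $d_0=1$ and $|d_j|\le\|\theta_0\|_1+K|\beta_0|+|\epsilon_j|=O_p(1)$ for $j\geq1$. On the support of $\iota$, Assumption~\ref{node} therefore gives $d_j\Delta_j=o_p(1)$ and $d_ju_j'A_k/n=(d_j/d_k)u_j'Z_k/n=1\{j=k\}+o_p(1)$. Lemma~\ref{clt} applies.
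\end{proof}

\begin{proof}[Proof of Theorem~\ref{network}]
In case (i), write $\hat\alpha=(\hat\alpha_0,\theta_0+h)$. Taking $w=\one$ and $\eta=\theta_0$ in \eqref{bi} gives, on $\mathcal E$,
\[
\|WMh\|_n^2+\tfrac\lambda2\|h_{S^c}\|_1\le\tfrac{3\lambda}2\|h_S\|_1 .
\]
Assumption~\ref{compat} thus applies to $h$, and yields $\|h\|_1\le4\|h_S\|_1\le6\lambda s/\phi^2$. With \eqref{beta}, this gives $\|\hat\alpha-\alpha\|_1=O_p(s\delta_n)$. In case (ii) the same rate follows from Theorem~\ref{main}, because $\|D\|_\infty\le\|\theta_0\|_1+K|\beta_0|+\|\epsilon\|_\infty=O_p(\sqrt{\log n})$.

By \eqref{kkt}, $g_j'A_j/n=1$ and $|g_j'A_k|/n\le\mu/\tau_j^2$ for $k\ne j$. Substituting $D=A\alpha+\epsilon$ into \eqref{netdebias} gives $d_j\Delta_j=\sum_{k\ne j}g_j'A_k(\hat\alpha_k-\alpha_k)/\sqrt n$. Therefore
\[
\max_j\tau_j^2|d_j\Delta_j|\le\sqrt n\,\mu\|\hat\alpha-\alpha\|_1=O_p(s\log n/\sqrt n).
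\]
Under the additional conditions, Lemma~\ref{clt} applies with $\kappa_j=0$.
\end{proof}

\section{Proofs for the Examples}

\begin{proof}[Proof of Proposition~\ref{counter}]
We have $X'X=n$ and $X'M_1=X'M_2=0$. Every other column of $M$ is $\unit_1$ or $\unit_1+\unit_2$. Hence $\Sigma=M'WM/n$ is block diagonal, and its block on the two hubs is
\[
\Sigma_H=\frac{2m}n\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\]
It follows that $h'\Sigma h\ge h_1^2/3$ for all $h$, which gives Assumption~\ref{compat}. Since $G^2=0$, all eigenvalues of $I-G$ equal one, and $R=I+G$ has norm at most $1+a\sqrt n$. This verifies the assumptions. The outcomes are $D=ad_1M_1+X+\epsilon$, with $d_1=1+\epsilon_1$ and $d_2=1+\epsilon_2$.

\emph{Part (a).} On the event $\epsilon_1=-1$, which has probability $1/2$, we have $D=X+\epsilon$ for both values of $a$. There $\hat e_1$ and $\ell$ do not depend on $a$, so the two remainders differ by exactly $1$. They cannot both be $o_p(1)$.

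\emph{The two stages.} After minimizing over $\beta$, the objective of $\mathrm L(w,\cdot)$ separates over the two blocks. Suppose that $\|w\|_\infty=O_p(1)$ and $w_1,w_2=1+o_p(1)$. The linear coefficients $2w_kM_k'WD/n$, $k\ge3$, are uniformly $O_p(1/n)$. With probability tending to one they are smaller than the penalty, and then $\eta^*_k=0$ for all $k\ge3$. The first-order conditions on the hubs read
\[
\Sigma_H(w_1\eta_1^*-ad_1,\;w_2\eta_2^*)'=[M_1,M_2]'\epsilon/n+O_p(\delta_n)=o_p(1),
\]
so $(\eta_1^*,\eta_2^*)=(ad_1,0)+o_p(1)$. For $w=X$, this and \eqref{beta} give $\|\hat D-X-ad_1M_1\|_\infty=o_p(1)$. The same conclusions therefore hold for $w=\hat D$. Also $T=\diag(\hat D)\Sigma\diag(D)$ is block diagonal, so each nodewise regression on $T$ uses only columns of its own block.

\emph{Part (b).} We have just shown that $\hat\eta_1=(1+\epsilon_1)/2+o_p(1)$. Up to $o_p(1)$, the hub columns of $T$ are $T_1=d_1(1,\frac12)'$ and $T_2=d_2(\frac12,\frac12)'$. Thus $|T_1'T_2|>\mu$ with probability tending to one, and then \eqref{kkt} forces $|\rho_2'T_1|=\mu$. So $\rho_2$ is within $O_p(\mu)$ of the least squares residual, and $\tau_2^2=d_2^2/20+o_p(1)$.

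Next, $d_2u_2=[M_1,M_2]c$ for a vector $c$ with $\Sigma_Hc=d_2[M_1,M_2]'u_2/n=(O_p(\mu),1)'$. Hence Assumption~\ref{node} holds with $g_2=[M_1,M_2]\Sigma_H^{-1}(0,1)'$, and both $\|u_2\|_n$ and $u_2'\epsilon/\sqrt n$ are $O_p(1)$. Only $k=1$ contributes to the sum in \eqref{rem}. With probability tending to one,
\[
|\Delta_2|=\sqrt n\,\mu\,\tau_2^{-2}\,|\epsilon_1/2+o_p(1)|.
\]
This tends to infinity in probability, and so does $|t(\unit_2)|$.

\emph{Part (c).} Each statement below holds with probability tending to one. Since $T_{33}\ne0$, the score $u_3$ is defined. It equals $Wz$ for some $z\ne0$ supported on $\{1,2\}$. It is orthogonal to $X$, $M_1$ and $M_2$, while $\hat\xi_k=\xi_k=0$ for $k\ge3$. Hence $\Delta_3=0$. Now $\|Wz\|_2^2\ge(1-2/n)\|z\|_2^2$ and $\|W\epsilon-\epsilon\|_\infty=o_p(1)$, so
\[
\sigma|t(\unit_3)|=|z'W\epsilon|/\|Wz\|_2\le(\epsilon_1^2+\epsilon_2^2)^{1/2}+o_p(1)\le1 .
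\]
This excludes a standard normal limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{er}]
Let $\bar x$ be the mean of $X$. By Hoeffding's inequality and a union bound, outside an event of probability $O(n^{-2})$ the equalities
\[
M\one/n=p\one,\qquad M'X/n=p\bar x\one,\qquad M'M/n=p(1-p)I+p^2\one\one'
\]
hold up to uniform entrywise errors $O(\delta_n)$. To the same accuracy, $M'WM/n=p(1-p)I+p^2(1-\bar x^2/\|X\|_n^2)\one\one'$. For $\|h_{S^c}\|_1\le3\|h_S\|_1$ this gives $\|WMh\|_n^2\ge\{p(1-p)/s-O(\delta_n)\}\|h_S\|_1^2$. Assumption~\ref{compat} follows, since $s\delta_n\to0$.

Fix $j$, and put $q=1$ if $j\ge1$ and $q=\bar x/p$ if $j=0$. Let $\gamma^*$ place equal weights, summing to $q$, on the columns $A_k$ with $k\notin\{0,j\}$. Then $r^*=A_j-A_{-j}\gamma^*$ equals $A_j-qp\one+O(\delta_n)$ entrywise. For $C$ large, the displayed equalities give $|A_k'r^*|/n\le\mu/2$ for all $k\ne j$. They also show that $A_j'r^*/n$ is within $O(\delta_n)$ of $p(1-p)$ if $j\ge1$, and of $\|X\|_n^2-\bar x^2$ if $j=0$.

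Let $\gamma$ be the nodewise solution and $r=\sqrt n\rho_j$. Comparing the objective at $\gamma$ and $\gamma^*$ gives
\[
\|r-r^*\|_n^2+2\mu\|\gamma\|_1\le2\mu|q|+\mu(\|\gamma\|_1+|q|).
\]
Thus $\|\gamma\|_1\le3|q|$ and $\|r-r^*\|_n^2\le3\mu|q|$. Uniformly in $j$, $\tau_j^2=A_j'r/n$ is bounded away from zero and $\|g_j\|_\infty\le K(1+3|q|)/\tau_j^2$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37.
\item B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. \emph{Journal of Econometrics} 217. arXiv:1708.05499.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15.
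\item Kelejian, H. and Prucha, I. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. \emph{Journal of Real Estate Finance and Economics} 17.
\item Lee, L.-F. (2002). Consistency and efficiency of least squares estimation for mixed regressive, spatial autoregressive models. \emph{Econometric Theory} 18.
\item Ma, Y., Lan, W., Leng, C., Li, T. and Wang, H. (2025). Supervised centrality via sparse network influence regression: an application to the 2021 Henan floods' social network. \emph{Annals of Applied Statistics}.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. \emph{Annals of Statistics} 34.
\item Peng, S. (2019). Heterogeneous endogenous effects in networks. arXiv:1908.00663.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics} 42, 1166--1202.
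\item Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society B} 76.
\item Zhu, X., Chang, X., Li, R. and Wang, H. (2019). Portal nodes screening for large scale social networks. \emph{Journal of Econometrics} 209.
\item Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. \emph{Journal of Econometrics} 202.
\end{list}

\end{document}
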